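\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\bary}{bar}
\renewcommand\phi{\varphi}
\renewcommand\epsilon{\varepsilon}

\title[A two-marginal characterisation of MMOT]{A two-marginal characterisation of multi-marginal optimal transport with repulsive harmonic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study multi-marginal optimal transport with repulsive harmonic interaction along the path of costs $c_\epsilon$, $0\le\epsilon\le1$, by which Nenna and Pass join a star-shaped cost to the full pairwise one. For $m$ marginals equal to a measure $\rho$ on $\R^d$, we prove that the problem reduces exactly to one barycentric two marginal problem, which involves $m$ and $\epsilon$ only through $(m-1)\epsilon$. This holds if $\rho$ has a density varying by a factor of at most $\Lambda$ on a convex body and $m-1>150(d+1)^3\Lambda^3$. It also holds, in any dimension, if $\rho=e^{-V}$ with $0<\alpha I\le D^2V\le\beta I$ and $m\ge(1+\sqrt{\beta/\alpha})^2$. In both settings we find the exact value of $\epsilon$ beyond which the initial deterministic plan is no longer optimal. In the first, some optimal plan then has dimension at least $d+m-2$. The proofs rest on two general results. In the first setting, the possible laws of an average of $m-1$ vectors with law $\rho$ are exactly the measures below $\rho$ in convex order. For the second, we extend Caffarelli's contraction theorem to any number of marginals.
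\end{abstract}

\maketitle

\section{Introduction}

In multi-marginal optimal transport one looks for a coupling $\gamma$ of given probability measures $\mu^1,\dots,\mu^m$ on $\R^d$ for which $\int c(x^1,\dots,x^m)\,\dd\gamma$ is as small as possible. Costs given by a sum of repulsive pair interactions are motivated by Density Functional Theory; see the surveys \cite{DGN,Pass}. Two difficulties dominate the subject. The discretized problem has a size exponential in $m$, and is NP-hard for general pairwise costs \cite{AB1}. Moreover, the structure of the solutions is seldom known. The attractive harmonic interaction has Monge solutions for absolutely continuous marginals \cite{GS}, but for the repulsive one, $w(x,y)=-|x-y|^2$, optimal plans can be diffuse or fractal \cite{DGN}, and optimal maps need not exist \cite{GKR}.

Nenna and Pass \cite{NP} proposed to reach a pairwise cost through the family
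\begin{equation}\label{eq:path}
c_\epsilon(x^1,\dots,x^m)=\sum_{j=2}^m w(x^1,x^j)+\epsilon\sum_{2\le j<l\le m}w(x^j,x^l),\qquad 0\le\epsilon\le1 .
\end{equation}
At $\epsilon=0$ the problem splits into two marginal problems. They showed that the discrete entropic potentials then evolve by a well posed ODE; see also \cite{HNP}. Their work leaves two natural questions. Evaluating the ODE still has a cost exponential in $m$, so does anything of the two marginal structure survive for $\epsilon>0$? And in their simulations with the repulsive harmonic interaction the plan is deterministic for a while and then spreads, so when and how does this happen?

We answer both questions for the unregularized problem with $w(x,y)=-|x-y|^2$ and all marginals equal to $\rho$, under either of the following hypotheses.
\begin{enumerate}
\item[(H1)] $\rho$ has a density $f$ supported on a convex body $K$, with $\sup_Kf\le\Lambda\inf_Kf$, and $m-1>150(d+1)^3\Lambda^3$.
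\item[(H2)] $\rho=e^{-V}\dd x$ with $0<\alpha I\le D^2V\le\beta I$ on $\R^d$, and $m\ge(1+\sqrt{\beta/\alpha})^2$.
\end{enumerate}
The two marginal structure survives along the whole path. With $t=(m-1)\epsilon$, the optimal value and the set of all optimal plans are determined by the problem
\begin{equation}\label{eq:reduced}
R(t)=\min\Big\{\E\big|X+t\,\E[X'|X]\big|^2\;:\;X\sim\rho,\ X'\sim\rho\Big\}
\end{equation}
(Theorem \ref{thm:main}). There are two thresholds $t_1\le1\le t_2$, which depend only on $\rho$ (Theorem \ref{thm:phases}). The deterministic solution at $\epsilon=0$ remains optimal exactly as long as $t\le t_1$. The optimal plans make $x^1+\epsilon\sum_{j\ge2}x^j$ constant exactly when $t\ge t_2$. Under (H1), the largest dimension of an optimal plan jumps at $t_1$ from $d$ to at least $d+m-2$, and it equals $(m-1)d$ for $t>t_2$.

By the law of large numbers, \eqref{eq:reduced} describes the limit $m\to\infty$ at fixed $t$, in the spirit of \cite{CFP}. Our point is that there is no error at finite $m$, and this is what gives access to the optimizers. It comes from two results of independent interest.

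The first (Theorem \ref{thm:averages}) states that under (H1), a measure is the law of an average of $m-1$ arbitrarily dependent vectors with law $\rho$ if and only if it lies below $\rho$ in convex order. On the line this is known asymptotically in the number of terms \cite{MW}. As an exact statement for a continuous law, we know of it only for the uniform measure on an interval, where three terms suffice \cite{MWW}. The special case of a constant average is called complete mixability. It is well studied for $d=1$ \cite{WW11,WW16,Zimin}, and Wang \cite{Wang} asked about it for convex bodies.

The second (Theorem \ref{thm:contraction}) allows unequal marginals and any $m\ge2$. Suppose that each pair $(\mu^1,\mu^j)$ satisfies the hypotheses of Caffarelli's contraction theorem \cite{Caf}. Then minimizing $\int|\sum_ix^i|^2\dd\gamma$ is equivalent to a convex problem in the $m-1$ couplings of $\mu^1$ with $\mu^j$, and the optimal sum $x^2+\dots+x^m$ is a $1$-Lipschitz function of $x^1$. For $m=2$ this is Caffarelli's theorem. We build on the entropic proof of that case by Fathi, Gozlan and Prod'homme \cite{FGP} and on the work of Gozlan and Juillet \cite{GJ}.

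Our arguments use the harmonic form of $w$ in an essential way and do not apply to the Coulomb cost. The lower bounds on $m$ are not claimed to be optimal. In particular, they do not include the three marginal experiment of \cite{NP} itself.

Section \ref{sec:relax} introduces the barycentric relaxation. Sections \ref{sec:averages} and \ref{sec:contraction} prove the two general results. In Section \ref{sec:path} we solve the problem along the path and comment on its computation.

\section{Multi-marginal optimal transport and barycentric relaxation}\label{sec:relax}

We write $\Pi(\mu^1,\dots,\mu^m)$ for the set of couplings, $W_2$ for the quadratic Wasserstein distance and $\bary(\mu)$ for the barycenter of $\mu$. For finite measures with finite first moments, $\nu\preceq\mu$ means that $\int\phi\,\dd\nu\le\int\phi\,\dd\mu$ for all convex $\phi:\R^d\to\R$. For probability measures, Strassen's theorem \cite{Str} says that this holds if and only if there are $Y\sim\nu$ and $X\sim\mu$ with $\E[X|Y]=Y$.

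Let $\mu^1,\dots,\mu^m$ have finite second moments, let $L_2,\dots,L_m$ be $d\times d$ matrices and let $L_1=I$. We consider
\begin{equation}\label{eq:P}
P=\min_{\gamma\in\Pi(\mu^1,\dots,\mu^m)}\int\Big|\sum_{i=1}^mL_ix^i\Big|^2\dd\gamma
\end{equation}
and its barycentric relaxation
\begin{equation}\label{eq:R}
R=\inf\Big\{\E\Big|X^1+\sum_{j=2}^mL_j\E[X^j|X^1]\Big|^2\;:\;X^i\sim\mu^i\Big\}.
\end{equation}
The objective in \eqref{eq:R} depends only on the laws of the $m-1$ pairs $(X^1,X^j)$, and is convex in them. For $m=2$ it is a weak transport cost in the sense of \cite{GRST}.

\begin{lemma}\label{lem:stable}
We have $R\le P$. If the $\mu^i$ are replaced by $\tilde\mu^i$, then $\sqrt P$ and $\sqrt R$ change by at most $\sum_i\|L_i\|W_2(\mu^i,\tilde\mu^i)$.
\end{lemma}

\begin{proof}
The first claim is Jensen's inequality. Given $(X^i)$, draw each $\tilde X^i$ from $X^i$ according to a $W_2$-optimal coupling, using independent randomness. Let $Z=\sum_iL_iX^i$ and $\tilde Z=\sum_iL_i\tilde X^i$. Then $\|\tilde Z-Z\|_{L^2}\le\sum_i\|L_i\|W_2(\mu^i,\tilde\mu^i)$, which gives the claim for $P$. Since $\tilde X^1$ and $Z$ are independent given $X^1$,
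\[
\E[\tilde Z|\tilde X^1]=\E\big[\E[Z|X^1]\,\big|\,\tilde X^1\big]+\E[\tilde Z-Z|\tilde X^1],
\]
and taking $L^2$ norms gives the claim for $R$.
\end{proof}

By a \emph{Brenier contraction} we mean a $1$-Lipschitz map of $\R^d$ which is the gradient of a convex function. We use the following known result.

\begin{theorem}[Gozlan and Juillet \cite{GJ}]\label{thm:GJ}
Let $\mu,\nu$ have finite second moments, and consider minimizing $\E|X-\E[X'|X]|^2$ over $X\sim\mu$, $X'\sim\nu$. Minimizers exist, and there is a Brenier contraction $S$ such that $(X,X')$ is a minimizer if and only if $\E[X'|X]=S(X)$. Conversely, if a Brenier contraction $S$ pushes $\mu$ to $\nu$, then $(X,S(X))$ is a minimizer.
\end{theorem}

\subsection{Repulsive harmonic costs}

Take $w(x,y)=-|x-y|^2$ in \eqref{eq:path} and $\mu^i=\rho$ for all $i$. Since $w$ is translation invariant, we assume throughout that $\bary(\rho)=0$. Set
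\[
n=m-1,\qquad t=n\epsilon,\qquad y(x)=\frac1n\sum_{j=2}^mx^j .
\]
Expanding the squares gives, for $\epsilon>0$ and $\gamma\in\Pi(\rho,\dots,\rho)$,
\begin{equation}\label{eq:square}
\epsilon\int c_\epsilon\,\dd\gamma=\int|x^1+ty(x)|^2\dd\gamma-(1+t)^2\int|x|^2\dd\rho .
\end{equation}
We are therefore dealing with \eqref{eq:P} for $L_j=\epsilon I$, whose value we denote by $P_m(\epsilon)$.

Apply Theorem \ref{thm:GJ} to $\rho$ and $\law(-tX)$, where $X\sim\rho$. It shows that the minimizers of \eqref{eq:reduced} are characterized by $\E[X'|X]=b_t(X)$, where $-tb_t$ is a Brenier contraction. By Jensen's inequality, $(b_t)_\#\rho\preceq\rho$.

\begin{lemma}\label{lem:lower}
Let $\epsilon>0$. For $\mu^i=\rho$ and $L_j=\epsilon I$, the value of \eqref{eq:R} is $R(t)$. Every $\gamma\in\Pi(\rho,\dots,\rho)$ satisfies $\int|x^1+ty(x)|^2\dd\gamma\ge R(t)$, with equality if and only if $\gamma$ is concentrated on
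\[
\Gamma_t=\{x\;:\;y(x)=b_t(x^1)\}.
\]
\end{lemma}

\begin{proof}
Let $(X^i)\sim\gamma$ and $Y=y(X^1,\dots,X^m)$. If $J$ is an independent uniform index in $\{2,\dots,m\}$, then $X^J\sim\rho$ and $\E[Y|X^1]=\E[X^J|X^1]$. Hence \eqref{eq:R} is at least $R(t)$, and taking $X^2=\dots=X^m$ gives equality. The remaining claims follow from
\[
\E|X^1+tY|^2=\E\big|X^1+t\E[X^J|X^1]\big|^2+t^2\,\E\big|Y-\E[Y|X^1]\big|^2.\qedhere
\]
\end{proof}

\section{A convex order characterisation of averages}\label{sec:averages}

By Lemma \ref{lem:lower}, we need to realize $(b_t)_\#\rho$ as the law of an average of $n$ vectors with law $\rho$. We do this for every measure below $\rho$ in convex order. Write $D=d+1$. The standing assumptions of this section are those of (H1):
\begin{enumerate}
\item (Convex support) $\rho$ has a density $f$ supported on a convex body $K\subset\R^d$.
\item (Bounded density) $\sup_Kf\le\Lambda\inf_Kf$.
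\item (Enough marginals) $n>150D^3\Lambda^3$.
\end{enumerate}
We first cut $\rho$ into well shaped pieces with prescribed barycenters. We then show that each piece has an $n$-fold coupling with constant average.

\subsection{Decomposition into regular measures}

A probability measure $\sigma$ on $\R^d$ is $1/D$-concave if
\[
\sigma((1-\tau)B+\tau B')^{1/D}\ge(1-\tau)\sigma(B)^{1/D}+\tau\sigma(B')^{1/D}
\]
for all $\tau\in(0,1)$ and all compact $B,B'$ of positive measure. Applying this to closed neighbourhoods of $B$ and $B'$ shows that the property passes to weak limits. By Borell's theorem \cite{Bor}, it holds if and only if the support $C$ of $\sigma$ is convex, of some dimension $k\le d$, and $\sigma$ has a density $g$ on $C$ with $g^{1/(D-k)}$ concave. Such measures are log-concave. Dirac masses are included, with $k=0$.

We call a probability measure $\kappa$ on $K$ \emph{regular} if
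\begin{equation}\label{eq:regular}
\lambda\sigma\le\kappa\le\Lambda\lambda\sigma
\end{equation}
for some $1/D$-concave probability measure $\sigma$ and some $\lambda>0$. Necessarily $1/\Lambda\le\lambda\le1$, so the set $\mathcal K$ of regular measures is weakly compact.

\begin{proposition}\label{prop:split}
Let $\nu\preceq\rho$. There are finitely supported probability measures $Q_N$ on $\mathcal K$ with $\int\kappa\,\dd Q_N(\kappa)=\rho$ and $\bary_\#Q_N\to\nu$ weakly. Consequently, there is a probability measure $Q$ on $\mathcal K$ with $\int\kappa\,\dd Q(\kappa)=\rho$ and $\bary_\#Q=\nu$.
\end{proposition}

\begin{proof}
Take $Y\sim\nu$ and $X\sim\rho$ with $\E[X|Y]=Y$. Partition $K$ into Borel sets $B_1,\dots,B_N$ of small diameter, and put $M_i=\E[(1,Y)\mathbf 1_{Y\in B_i}]\in\R^{1+d}$. Let $\mathcal G\subset L^2(\rho;\R^N)$ be the closed convex set of functions with values in the simplex $\{g_i\ge0,\ \sum_ig_i=1\}$. For $g\in\mathcal G$ let $M_i(g)=\int(1,x)g_i(x)\,\dd\rho$. The choice $g_i(X)=\PP(Y\in B_i|X)$ gives $M_i(g)=M_i$.

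For $\zeta>0$, let $g$ minimize over $\mathcal G$ the continuous, strongly convex functional
\[
\zeta\sum_i\int g_i^2\,\dd\rho+\sum_i|M_i(g)-M_i|^2 .
\]
Comparison with the choice above gives $\sum_i|M_i(g)-M_i|^2\le\zeta$. By the first order condition, $g(x)$ is for almost every $x$ the Euclidean projection onto the simplex of $(\ell_1(x),\dots,\ell_N(x))$, where
\[
\ell_i(x)=\zeta^{-1}(M_i-M_i(g))\cdot(1,x)
\]
is affine. Thus $g_i=(\ell_i-\psi)_+$, where $\psi(x)$ is determined by $\sum_i(\ell_i-\psi)_+=1$. Explicitly,
\[
\psi=\max_{\emptyset\ne I\subset\{1,\dots,N\}}\frac1{|I|}\Big(\sum_{i\in I}\ell_i-1\Big),
\]
so $\psi$ is convex. Hence $g_i$ is concave on the convex set $K\cap\{\ell_i\ge\psi\}$ and vanishes on the rest of $K$.

If $a_i=\int g_i\,\dd\rho>0$, the normalization of $g_i\mathbf 1_K\dd x$ is therefore $1/D$-concave, and $\kappa_i=g_i\rho/a_i$ is regular. The measure $Q_N=\sum_{a_i>0}a_i\delta_{\kappa_i}$ satisfies $\int\kappa\,\dd Q_N=\rho$. Since $M_i(g)=a_i(1,\bary(\kappa_i))$, as $\zeta\to0$ the measure $\bary_\#Q_N$ tends to the law of the conditional expectation of $Y$ given its cell. That law tends to $\nu$ as the diameters tend to zero. This proves the first claim, and the second follows by compactness of $\mathcal K$.
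\end{proof}

The positive part in this proof is familiar from quadratically regularized transport \cite{BSR}. An entropic penalty would give log-concave weights, as in recent work on sums of Gaussian vectors \cite{HST}. That would not suffice here, because log-concave laws can be too skewed to be completely mixable.

\subsection{Mixability of regular measures}

The next lemma says that independent samples can be given a prescribed average at a bounded price in density.

\begin{lemma}\label{lem:shrink}
Let $\kappa\in\mathcal K$ have support $C$, and let $e\in C$, $\tau\in(0,1)$ and $r\ge2$. Let $X_1,\dots,X_r$ be independent with law $\kappa$ and average $\overline X$. Set
\[
W=\frac{e-(1-\tau)\overline X}{\tau},\qquad Y_j=(1-\tau)X_j+\tau W .
\]
Then the $Y_j$ have average $e$, they belong to $C$ when $W\in C$, and for all Borel sets $B$,
\[
\PP(Y_j\in B,\ W\in C)\le\Lambda(1-\tau)^{-D}(1-1/r)^{-d}\,\kappa(B).
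\]
\end{lemma}

\begin{proof}
Only the inequality needs proof, and we may assume $k=\dim C\ge1$. Let $p$ and $g$ be densities of $\kappa$ and $\sigma$ in \eqref{eq:regular}, with $\lambda g\le p\le\Lambda\lambda g$ on $C$. If $W\in C$, concavity of $g^{1/(D-k)}$ gives $g(Y_j)\ge(1-\tau)^{D-k}g(X_j)$. Hence $p(X_j)\le\Lambda(1-\tau)^{k-D}p(Y_j)$. With the other variables fixed, $X_j\mapsto Y_j$ is a homothety of the affine hull of $C$ with ratio $(1-\tau)(1-1/r)$. A change of variables gives the result.
\end{proof}

\begin{lemma}\label{lem:mix}
Every $\kappa\in\mathcal K$ has an $n$-fold coupling under which the average of the coordinates equals $\bary(\kappa)$.
\end{lemma}

\begin{proof}
We may assume that $\kappa$ is not a Dirac mass, translate it so that $\bary(\kappa)=0$, and work in the span $\R^k$ of its support $C$. Then $0$ is an interior point of $C$.

\emph{Step 1: an ellipsoid inside $C$.} Let $\Sigma$ be the covariance matrix of $\kappa$ and $h$ the support function of $C$. For $\theta\in\R^k$, the function $\xi(x)=h(\theta)-\theta\cdot x$ is nonnegative on $C$, and has a log-concave law under $\sigma$. The classical moment inequality for such variables gives $\int\xi^2\dd\sigma\le2(\int\xi\,\dd\sigma)^2$. By \eqref{eq:regular},
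\[
\theta\cdot\Sigma\theta\le\int\xi^2\dd\kappa\le\frac{2\Lambda}{\lambda}\Big(\int\xi\,\dd\kappa\Big)^2\le2\Lambda^2h(\theta)^2 .
\]
Comparing support functions, we obtain
\begin{equation}\label{eq:ellipsoid}
\{x\;:\;x\cdot\Sigma^{-1}x\le1/(2\Lambda^2)\}\subset C .
\end{equation}

\emph{Step 2: duality.} Let $H=\{x\in C^n:\sum_jx_j=0\}$. The one-particle marginals of symmetric probability measures on $H$ form a compact convex set. If $\kappa$ is not in this set, the Hahn--Banach theorem gives a continuous $v:C\to\R$ with
\begin{equation}\label{eq:separate}
\int v\,\dd\kappa<v_*:=\min_{x\in H}\frac1n\sum_{j=1}^nv(x_j).
\end{equation}
Adding an affine function to $v$ changes both sides equally. Subtract one which supports the convex envelope of $v$ at $0$. Then $v\ge0$, and $0$ lies in the convex hull of $\{v=0\}$. By Carath\'eodory's theorem, $0=\sum_{i=0}^ka_iz_i$ is a convex combination of points $z_i\in C$ with $v(z_i)=0$.

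\emph{Step 3: a cheap point of $H$.} We put most coordinates at the $z_i$, by a rounding of Shapley--Folkman type. Let
\[
s=\lceil16\Lambda^2D^2d\rceil,\quad n_i=\lfloor(n-s)a_i\rfloor,\quad r=n-\sum_in_i,\quad e=-\frac1r\sum_in_iz_i .
\]
The numbers $(n-s)a_i-n_i$ lie in $[0,1)$ and add up to the integer $r-s$. Therefore $s\le r\le s+d\le16\Lambda^2D^3$. With $\tau=1/D$, we also have
\[
e=\frac1r\sum_i\big((n-s)a_i-n_i\big)z_i\in\frac dr\,C\subset\frac\tau2\,C .
\]
Apply Lemma \ref{lem:shrink} with these $e$, $\tau$ and $r$. If $-\overline X\in\frac\tau2C$, then $W\in C$. Since $\E[\overline X\cdot\Sigma^{-1}\overline X]=k/r$, Markov's inequality and \eqref{eq:ellipsoid} give
\[
\PP(W\notin C)\le\frac{8\Lambda^2k}{\tau^2r}\le\frac12 .
\]
When $W\in C$, the points $Y_1,\dots,Y_r$, together with $n_i$ copies of each $z_i$, form an element of $H$. In that case $\sum_jv(Y_j)\ge nv_*$. Now $(1-1/D)^{-D}\le4$, and $(1-1/r)^{-d}\le64/63$ because $d/r\le1/64$. Thus
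\[
\frac{nv_*}2\le\sum_{j=1}^r\E\big[v(Y_j)\mathbf 1_{W\in C}\big]\le\frac{256}{63}\,r\Lambda\int v\,\dd\kappa\le75D^3\Lambda^3\int v\,\dd\kappa .
\]
As $n>150D^3\Lambda^3$, this contradicts \eqref{eq:separate}.
\end{proof}

We can now state the first of our two general results.

\begin{theorem}\label{thm:averages}
Let $\rho$ have a density $f$ supported on a convex body $K\subset\R^d$, with $\sup_Kf\le\Lambda\inf_Kf$, and let $n>150(d+1)^3\Lambda^3$. Then
\[
\Big\{\law\Big(\frac{X_1+\dots+X_n}{n}\Big)\;:\;X_1,\dots,X_n\sim\rho\Big\}=\{\nu\;:\;\nu\preceq\rho\}.
\]
\end{theorem}

\begin{proof}
The inclusion $\subset$ is Jensen's inequality. Let $\nu\preceq\rho$, and let $Q_N=\sum_ia_i\delta_{\kappa_i}$ be as in Proposition \ref{prop:split}. If $\gamma_i$ is the coupling of $\kappa_i$ from Lemma \ref{lem:mix}, then $\sum_ia_i\gamma_i$ has all its marginals equal to $\rho$. Under this measure the average has law $\bary_\#Q_N$. Any weak cluster point of these couplings has the required properties.
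\end{proof}

\begin{remark}[The assumptions]\label{rem:sharp}\upshape
The bound on $n$ must grow polynomially in both $d$ and $\Lambda$. Indeed, if a variable with support $[0,1]$ has $n$ copies with constant sum, then its mean is at least $1/n$. For a barycentric coordinate of a uniform point in a simplex, this forces $n\ge d+1$. For a density on $[0,1]$ proportional to $\Lambda$ on $[0,\Lambda^{-1/2}]$ and to $1$ elsewhere, it forces $n\ge\sqrt\Lambda$.

For a standard Gaussian $X$ on $\R$, the conclusion fails for every $n$. Let $\nu$ be the law of $\E[X|\operatorname{sign}X]$. An average with law $\nu$ has the same first absolute moment as $X$, so all its terms have the same sign. The half-Gaussian would then have $n$ copies with constant sum, which is impossible as it is positive and unbounded. Hypothesis (H2) therefore needs a different argument.
\end{remark}

\section{Unequal marginals: a contraction theorem}\label{sec:contraction}

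We return to the general problems \eqref{eq:P} and \eqref{eq:R}. As in \cite{NP}, we use the entropic dual with the first potential eliminated. As in \cite{FGP}, we combine Pr\'ekopa's theorem \cite{Pre}, that marginals of log-concave functions are log-concave, with the fact that mixtures of log-convex functions are log-convex. This works for many marginals because any displacement of $x^j$ can be compensated by moving $x^1$ alone.

\begin{theorem}\label{thm:contraction}
Let $m\ge2$ and $\beta>0$. Let $\mu^i=e^{-V_i}\dd x$ be probability measures on $\R^d$ with finite second moments. Assume that $\frac\beta2|x|^2-V_1(x)$ is finite and convex, and that for $j\ge2$ the function $V_j(x)-\frac\beta2|L_jx|^2$ is convex, with values in $\R\cup\{+\infty\}$. Then $P=R$. Moreover, for every optimal plan $\gamma$ in \eqref{eq:P} there is a Brenier contraction $S$ such that
\[
\sum_{j=2}^mL_jx^j=-S(x^1)\qquad\gamma\text{-almost everywhere.}
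\]
\end{theorem}

\begin{proof}
\emph{Step 1: approximation.} For $\zeta>0$, replace $\beta$ by $\beta+\zeta$ and add $\frac\zeta2|L_ix|^2$ to each $V_i$. For $j\ge2$, restrict $\mu^j$ to a convex body $K_j$ in the interior of $\{V_j<\infty\}$. After normalization the hypotheses still hold. The new measures converge in $W_2$ to the old ones as $\zeta\to0$ and the $K_j$ exhaust these interiors. By Lemma \ref{lem:stable}, it suffices to prove $P\le R$ when $\mu^1$ has all exponential moments and each $\mu^j$, $j\ge2$, is supported on a convex body $K_j$ on which $V_j$ is continuous.

Write $\Omega=K_2\times\dots\times K_m$ and $c(x)=|\sum_iL_ix^i|^2$, and fix $\eta>0$. For $u=(u_2,\dots,u_m)$, with $u_j$ continuous on $K_j$, put
\begin{align*}
u_1(x^1)&=-\eta\log\int_\Omega\exp\Big(\frac{\sum_{j\ge2}u_j(x^j)-c(x)}{\eta}\Big)\dd x^2\cdots\dd x^m,\\
\Phi(u)&=\sum_{i=1}^m\int u_i\,\dd\mu^i,\\
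\dd\gamma_u&=\exp\Big(\frac{\sum_{i\ge1}u_i(x^i)-c(x)}{\eta}\Big)\dd\mu^1(x^1)\,\dd x^2\cdots\dd x^m .
\end{align*}
The first marginal of $\gamma_u$ is $\mu^1$. For $j\ge2$, write the density of its $j$th marginal as $q_j=e^{u_j/\eta}G_j$. The Sinkhorn update of $u_j$ is
\[
u_j^+=u_j+\eta\log\frac{e^{-V_j}}{q_j}=-\eta V_j-\eta\log G_j .
\]

\emph{Step 2: an invariant class.} Let $r=\max_\Omega|\sum_{j\ge2}L_jx^j|$. The function $u_1(x^1)-|x^1|^2$ is $2r$-Lipschitz, so
\[
|u_1(x^1)-c(x)-u_1(0)|\le4r|x^1|+r^2\qquad\text{on }\R^d\times\Omega .
\]
Since $\mu^1$ has all exponential moments, $G_j$ is positive and continuous, and $\max G_j/\min G_j$ is bounded independently of $u$. Hence the oscillation of each $u_j^+$ is at most a constant $M$, which depends on $\eta$ but not on $u$. Let $\mathcal U$ be the set of $u$ whose components are continuous and concave, with oscillation at most $M$.

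We claim that each update preserves $\mathcal U$. For $u\in\mathcal U$, the function $u_1$ is convex by Pr\'ekopa's theorem. In the integral defining $G_j$, substitute $x^1=z-L_jx^j$. The cost no longer depends on $x^j$, and we get
\[
G_j(x^j)=\int_{\R^d}\exp\Big(\frac{u_1(z-L_jx^j)}{\eta}-V_1(z-L_jx^j)\Big)F(z)\,\dd z
\]
with $F\ge0$ independent of $x^j$. For each $z$, the exponent becomes convex in $x^j$ after adding $\frac\beta2|L_jx^j|^2$. By H\"older's inequality, $\log G_j+\frac\beta2|L_jx^j|^2$ is convex. Therefore
\[
u_j^+=-\eta\Big(V_j-\frac\beta2|L_jx^j|^2\Big)-\eta\Big(\log G_j+\frac\beta2|L_jx^j|^2\Big)
\]
is concave, as claimed.

\emph{Step 3: upper bound on $\mathcal U$.} Let $(X^i)$ be admissible in \eqref{eq:R}, and write $\E[X^j|X^1]=b^j(X^1)$, with $b^j$ taking values in $K_j$. Let $U^j\sim\mu^j$ be independent of each other and of $X^1$. For $\tau\in(0,1)$ set $Z^j=(1-\tau)b^j(X^1)+\tau U^j$. Given $X^1$, the vector $(Z^2,\dots,Z^m)$ has a density on $\Omega$ bounded by a constant $C_\tau$, independent of $\eta$. Jensen's inequality in the definition of $u_1$ gives
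\[
\int u_1\dd\mu^1\le\E\,c(X^1,Z^2,\dots,Z^m)-\sum_{j\ge2}\E\,u_j(Z^j)+\eta\log C_\tau .
\]
If $u_j$ is concave, then
\[
\E\,u_j(Z^j)\ge(1-\tau)\,\E\,u_j(X^j)+\tau\,\E\,u_j(U^j)=\int u_j\,\dd\mu^j .
\]
It follows that
\begin{equation}\label{eq:upper}
\sup_{\mathcal U}\Phi\le\E\,c(X^1,Z^2,\dots,Z^m)+\eta\log C_\tau<\infty .
\end{equation}

\emph{Step 4: lower bound on $\mathcal U$.} Replacing $u_j$ by $u_j^+$ increases $\int u_j\,\dd\mu^j$ by $\eta$ times the relative entropy of $\mu^j$ with respect to $q_j\dd x$. It changes $u_1$ by $-\eta\log\E_{\gamma_u}[e^{-V_j}/q_j\,|\,x^1]$, whose $\mu^1$-integral is nonnegative by Jensen's inequality. So along a maximizing sequence for $\Phi$ in $\mathcal U$, all these relative entropies tend to zero, by Step 2.

By Pinsker's inequality, $q_j\dd x\to\mu^j$ in total variation, and hence also in $W_2$. Lemma \ref{lem:stable} gives $\liminf\int c\,\dd\gamma_u\ge P$. The bound on the oscillations gives $\Phi(u)=\int\sum_iu_i\,\dd\gamma_u+o(1)$. Finally, $(\sum_iu_i-c)/\eta$ is the logarithm of the conditional density of $\gamma_u$ on $\Omega$ given $x^1$, so its $\gamma_u$-integral is at least $-\log|\Omega|$. We conclude that
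\[
\sup_{\mathcal U}\Phi\ge P-\eta\log|\Omega| .
\]
Combine this with \eqref{eq:upper}, let $\eta\to0$ and then $\tau\to0$, and take the infimum over $(X^i)$. This gives $P\le R$.

\emph{Step 5: the contraction.} Return to the original measures. Let $(X^i)$ be optimal in \eqref{eq:P}, and let $X'=-\sum_{j\ge2}L_jX^j$ have law $\nu$. Since $P=R$, equality holds in Jensen's inequality, so $X'=\E[X'|X^1]$. By gluing, every coupling of $\mu^1$ and $\nu$ arises in this way from an element of $\Pi(\mu^1,\dots,\mu^m)$. Its barycentric cost is therefore at least $R$. Hence $(X^1,X')$ is a minimizer in Theorem \ref{thm:GJ}, and $X'=S(X^1)$ for a Brenier contraction $S$.
\end{proof}

\begin{remark}[Sharpness]\upshape
The curvature condition cannot be weakened by a constant factor, for any $m$. Let $L_j=I$, and take centered Gaussians on $\R$ with standard deviations $s_1=1$, $s_2>1$, and $s_3,\dots,s_m$ so small that $s_2>\sum_{i\ne2}s_i$. Then $R=0$, since we can arrange $\E[X^2|X^1]=-X^1$ with the other variables independent. On the other hand, $P>0$ by the triangle inequality in $L^2$.
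\end{remark}

\section{The solution along the path and its computation}\label{sec:path}

We now combine these results. Recall that $\rho$ is centered, $n=m-1$ and $t=n\epsilon$. Let $X\sim\rho$, and let $T$ be the Brenier map from $\rho$ to $\law(-X)$. Define
\begin{align*}
t_1&=\sup\{t\ge0\;:\;tT\text{ agrees $\rho$-a.e.\ with a Brenier contraction}\},\\
t_2&=\inf\{t>0\;:\;\rho\preceq\law(-tX)\}.
\end{align*}
The first set is a closed interval, by scaling and the Arzel\`a--Ascoli theorem. So is the second, because $\law(-tX)$ increases with $t$ in convex order. Comparing variances gives $t_1\le1\le t_2$.

If $\rho$ is even, then $t_1=t_2=1$. Conversely, $t_2=1$ forces $\rho$ to be even, since measures in convex order with equal second moments coincide. So the two thresholds agree exactly for even marginals.

\begin{lemma}\label{lem:t2}
Under (H1), $t_2\le n-1$. Under (H2), $1/A\le t_1$ and $t_2\le A$, where $A=\sqrt{\beta/\alpha}$. In both cases $t_2<n$.
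\end{lemma}

\begin{proof}
Under (H1), Theorem \ref{thm:averages} gives $n$ vectors with law $\rho$ and sum zero. The first is $-(n-1)$ times the average of the others, so $t_2\le n-1$ by Jensen's inequality.

Under (H2), $T$ is $A$-Lipschitz by Caffarelli's theorem, that is, by Theorem \ref{thm:contraction} with $m=2$ and $L_2=I/A$. Hence $t_1\ge1/A$. Let $G$ be a centered Gaussian vector with covariance $I/\beta$. Harg\'e's inequality \cite{Har} says that a centered measure with log-concave density relative to a centered Gaussian lies below that Gaussian in convex order. Thus $\rho\preceq\law(AG)$. As $G$ is symmetric, it remains to check that $\law(G)\preceq\rho$, which follows by Harg\'e's method.

By Caffarelli's theorem, the Brenier map from $\law(G)$ to $\rho$ is Lipschitz, with a $1$-Lipschitz inverse. It therefore equals $\mathrm{id}+\nabla\chi$, with $\chi$ convex and $\E\nabla\chi(G)=0$. Let $\phi$ be smooth and convex, with bounded first and second derivatives. Convexity and the Gaussian covariance identity give
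\begin{align*}
\E\phi(X)-\E\phi(G)&\ge\E[\nabla\phi(G)\cdot\nabla\chi(G)]\\
&=\frac1\beta\int_0^1\E\operatorname{tr}\big(D^2\phi(G)D^2\chi(G_s)\big)\dd s\ge0,
\end{align*}
where $G_s$ is a jointly Gaussian copy of $G$ with correlation $s$. Such functions $\phi$ determine the convex order.
\end{proof}

\begin{theorem}\label{thm:main}
Let $w(x,y)=-|x-y|^2$, and assume (H1) or (H2). Then for every $\epsilon\in(0,1]$, with $t=(m-1)\epsilon$,
\[
\min_{\gamma\in\Pi(\rho,\dots,\rho)}\int c_\epsilon\,\dd\gamma=\frac1\epsilon\Big(R(t)-(1+t)^2\int|x|^2\dd\rho\Big).
\]
A plan $\gamma\in\Pi(\rho,\dots,\rho)$ is optimal if and only if
\[
\frac{x^2+\dots+x^m}{m-1}=b_t(x^1)\qquad\gamma\text{-almost everywhere.}
\]
\end{theorem}

\begin{proof}
By \eqref{eq:square} and Lemma \ref{lem:lower}, it suffices to show that $P_m(\epsilon)=R(t)$.

Under (H1), Theorem \ref{thm:averages} gives $X^2,\dots,X^m\sim\rho$ whose average has law $(b_t)_\#\rho$. Gluing with the law of $(X,b_t(X))$ produces a plan concentrated on $\Gamma_t$, as required.

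Under (H2), if $\epsilon\le1/A$, then $V-\frac\beta2|\epsilon x|^2$ is convex. Theorem \ref{thm:contraction} applies with $L_j=\epsilon I$, whatever the number of marginals.

Suppose now that $\epsilon>1/A$. Let $k=\lceil A-1/\epsilon\rceil$ and $a=k+1/\epsilon$, so that $A\le a<A+1$ and $k<A$. Since $n\ge A^2+2A$, we have $(n-k)/a>A\ge t_2$. By Strassen's theorem,
\begin{equation}\label{eq:zero}
R(t')=0\iff\law(-X/t')\preceq\rho\iff t'\ge t_2
\end{equation}
for all $t'>0$. Apply the case already proved with $n-k+1$ marginals and parameter $1/a$. It gives vectors with law $\rho$ such that $aX^1+X^2+\dots+X^{n-k+1}=0$. Take the remaining $k$ vectors equal to $X^1$. Then $X^1+\epsilon\sum_{j=2}^mX^j=0$, so $0\le R(t)\le P_m(\epsilon)=0$.
\end{proof}

\subsection{The transition to spread plans}

Under (H1), Theorem \ref{thm:averages} also applies to small perturbations of $\rho$. This lets us prescribe a part of an optimal plan.

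\begin{lemma}\label{lem:piece}
Assume (H1), and let $\epsilon\in(0,1]$. Let $\gamma_0$ be a finite measure on $\Gamma_t$ with first marginal $\rho_0^1$ and all other marginals equal to $\rho_0$, where $\rho_0^1,\rho_0\le C_0\rho$ for some constant $C_0$. Suppose that for all small $s>0$,
\begin{equation}\label{eq:piece}
(b_t)_\#(\rho-s\rho_0^1)\preceq\rho-s\rho_0 .
\end{equation}
Then some optimal plan satisfies $\gamma\ge s\gamma_0$ for some $s>0$.
\end{lemma}

\begin{proof}
The density of $\rho-s\rho_0$ varies on $K$ by a factor of at most $\Lambda/(1-sC_0)$. The inequality on $n$ in (H1) is strict, so for small $s$ Theorem \ref{thm:averages} applies to the normalization of this measure. (That theorem does not require a centered measure.) By gluing, there is a measure $\gamma'$ on $\Gamma_t$ with first marginal $\rho-s\rho_0^1$ and other marginals $\rho-s\rho_0$. The plan $\gamma'+s\gamma_0$ is optimal by Theorem \ref{thm:main}.
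\end{proof}

\begin{theorem}\label{thm:phases}
Let $w(x,y)=-|x-y|^2$, $\epsilon\in[0,1]$ and $t=(m-1)\epsilon$. Under (H1) or (H2), the following hold.
\begin{enumerate}[(i)]
\item If $t\le t_1$, the unique optimal plan is $(\mathrm{id},-T,\dots,-T)_\#\rho$.
\item If $t>t_1$, no optimal plan which is symmetric in $x^2,\dots,x^m$ is concentrated on a graph over $x^1$.
\item The optimal plans are concentrated on $H_t=\{x:x^1+ty(x)=0\}$ if and only if $t\ge t_2$.
\end{enumerate}
Under (H1) we have in addition:
\begin{enumerate}[(i)]
\setcounter{enumi}{3}
\item If $t>t_1$, there is an optimal plan which is not concentrated on any Borel set of Hausdorff dimension less than $d+m-2$.
\item If $t>t_2$, there is an optimal plan whose support is the whole $(m-1)d$-dimensional convex set $H_t\cap K^m$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $t=0$, (i) is Brenier's theorem applied to each pair $(x^1,x^j)$, and (iii) is clear. Let $t>0$.

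(i) By the converse part of Theorem \ref{thm:GJ}, $b_t=-T$. Under an optimal plan the average $Y=-T(X^1)$ thus has law $\rho$. Therefore
\[
\sum_{j\ge2}\E|X^j-Y|^2=\sum_{j\ge2}\E|X^j|^2-n\,\E|Y|^2=0 .
\]

(ii) If $(b_t)_\#\rho=\rho$, then $-b_t=T$ by uniqueness of the Brenier map, and so $t\le t_1$. Hence
\begin{equation}\label{eq:strict}
(b_t)_\#\rho\ne\rho\qquad\text{for }t>t_1 .
\end{equation}
A symmetric optimal plan on a graph would have $X^2=\dots=X^m=b_t(X^1)$, contradicting \eqref{eq:strict}.

(iii) This follows from $P_m(\epsilon)=R(t)$ and \eqref{eq:zero}.

(iv) Take $Q$ from Proposition \ref{prop:split}, with $\nu=(b_t)_\#\rho$. By gluing, choose $X^1\sim\rho$ and $\kappa\sim Q$ with $\bary(\kappa)=b_t(X^1)$. By \eqref{eq:strict}, with positive probability $\kappa$ is not a Dirac mass.

Apply Lemma \ref{lem:shrink} to $\kappa$ with $r=n$, $\tau=1/2$ and $e=\bary(\kappa)$. Let $\omega_\kappa$ be the law of $(Y_1,\dots,Y_n)$ restricted to the event $W\in C$. It depends measurably on $\kappa$. It has positive mass $|\omega_\kappa|$, because $W=2e-\overline X$ and $e$ lies in the relative interior of $C$. It is symmetric, so its common marginal $\omega_\kappa^1$ has barycenter $e$. The lemma gives $\omega_\kappa^1\le C_0\kappa$, with $C_0=2^{D+d}\Lambda$.

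Set $\gamma_0=\E[\delta_{X^1}\otimes\omega_\kappa]$. For $s<1/C_0$, the measure $\kappa-s\omega_\kappa^1$ is nonnegative, with mass $1-s|\omega_\kappa|$ and barycenter $b_t(X^1)$. Applying Jensen's inequality to it and taking expectations yields \eqref{eq:piece}. So there is an optimal plan $\gamma\ge s\gamma_0$, with $s>0$.

Let $B$ be a Borel set of dimension less than $d+n-1$. By Eilenberg's inequality \cite[2.10.25]{Fed}, its sections satisfy $\mathcal H^{n-1}(B_{x^1})=0$ for Lebesgue almost every $x^1$. If the support of $\kappa$ has dimension $k\ge1$, then $\omega_\kappa$ is absolutely continuous on an affine space of dimension $k(n-1)\ge n-1$. Hence $\omega_\kappa(B_{X^1})=0$ almost surely on this event, and
\[
\gamma(B^c)\ge s\,\E\big[\,|\omega_\kappa|\,\mathbf 1_{\kappa\text{ is not a Dirac mass}}\big]>0 .
\]

(v) Here $b_t(x)=-x/t$. Let $\gamma_0$ be the uniform probability measure on $H_t\cap K^m$. This set has dimension $nd$, since $0$ is interior to $K$. The marginals of $\gamma_0$ have bounded densities on $K$, so they are at most $C_0\rho$ for some $C_0$. The two sides of \eqref{eq:piece} have the same mass and first moment. It therefore suffices to test convex $\phi\ge0$ with $\phi(0)=0$. For these,
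\[
\int\phi\,\dd(b_t)_\#(\rho-s\rho_0^1)\le\E\phi(-X/t)\le\frac{t_2}t\,\E\phi(-X/t_2)\le\frac{t_2}t\int\phi\,\dd\rho .
\]
The right hand side is at most $\int\phi\,\dd(\rho-s\rho_0)$ once $sC_0\le1-t_2/t$. Lemma \ref{lem:piece} and (iii) complete the proof.
\end{proof}

Entropic plans are unique, and so they are symmetric in $x^2,\dots,x^m$. By (i) and (ii), an optimal plan obtained as a limit of entropic plans is therefore deterministic exactly when $\epsilon\le t_1/(m-1)$. This is the kind of transition observed in \cite{NP}.

\subsection{Computation}

Let $\rho_N=\sum_{k=1}^Na_k\delta_{x_k}$ approximate $\rho$. For this marginal, \eqref{eq:reduced} is the convex quadratic program
\[
R_N(t)=\min_{\pi\in\Pi(\rho_N,\rho_N)}\sum_{k=1}^Na_k\Big|x_k+\frac t{a_k}\sum_{l=1}^N\pi_{kl}x_l\Big|^2 .
\]
It has $N^2$ unknowns, whatever $m$ is. Lemma \ref{lem:stable} gives
\[
\big|\sqrt{R_N(t)}-\sqrt{R(t)}\big|\le(1+t)W_2(\rho,\rho_N),
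\]
and only $t\le t_2$ needs to be computed. One family of two marginal programs thus approximates the value along the whole path, for all $m$ allowed by (H1) or (H2). For comparison, in fixed dimension the low rank of the cost already gives approximation algorithms polynomial in $m$, for arbitrary discrete marginals \cite{AB2}. Note that we reduce first and discretize afterwards: Theorem \ref{thm:main} makes no claim for discrete marginals.

\begin{remark}[Dimension one and sticky particles]\upshape
Let $d=1$, and let $q$ be the quantile function of $\rho$. The known solution of the barycentric problem on the line \cite{ACJ} shows that $s\mapsto q(s)+tb_t(q(s))$ is the derivative of the convex envelope of
\[
s\mapsto\int_0^s\big(q(r)+tq(1-r)\big)\,\dd r .
\]
This is also the position at time $t$ of sticky particles with initial positions $q(s)$ and velocities $q(1-s)$ \cite{NS}. Under (H1) or (H2), the unregularized continuation in $\epsilon$ is therefore described by pressureless gas dynamics. The plan starts to spread at the first collision time $t_1$, and $t_2$ is the time at which all the mass has merged.
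\end{remark}

\end{document}
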